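\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Mr}{\overline{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\tcov}{t_{\mathsf{cov}}}
\newcommand{\tmix}{t_{\mathsf{mix}}}
\newcommand{\tiid}{t_{\mathsf{iid}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sharp Threshold for Testing Identity\\ to a Reference Reversible Markov Chain,\\ and a Formula for the Cover Time}
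\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotically exact trajectory length needed to test identity to a reversible Markov chain, in row-wise total variation, whenever the cover time of the reference dominates both its hitting time and the cost of iid tests on its rows. The minimax risk falls from $1$ to $0$ at $(1\pm o(1))$ times the cover time. The proof also yields a formula for the cover time itself. For every reversible chain with $\thit=o(\tcov)$, it is given to within a factor $1+o(1)$ by an explicit variational expression in the expected hitting times. This is a form of the Ding--Lee--Peres theorem with the exact constant. Reversibility cannot be dropped: some non-reversible chains can be tested long before they are covered.
\end{abstract}

\section{Introduction}

The number of iid observations needed to test identity to a distribution is understood for each individual reference \citep{VV}. Less is known when the data form one trajectory of a Markov chain. \citet{WK} showed that, for an ergodic reference on $d$ states,
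\begin{equation}\label{eq:WK}
\tilde O\left(\frac{\sqrt d}{\pi_\star\eps^2}+\frac{\tmix}{\pi_\star}\right)
\end{equation}
steps suffice to detect any chain with a row that is $\eps$-far from the corresponding reference row. The mixing time $\tmix$ and the least stationary probability $\pi_\star$ are those of the reference. The first term in \eqref{eq:WK} pays for iid tests on the rows, and the second for exploring the state space. For reversible references, \citet{CDL} replaced the second term by the cover time $\tcov$.

This leaves open the true price of exploration. It is not clear that a tester must wait until every state has been seen. Any one state is found within the hitting time $\thit$, which can be much shorter. An alternative that keeps the trajectory away from its bad row for longer has to distort other rows, and the tester may notice the distortion. Nor was there a formula that reads the cover time off the transition matrix, other than up to constant factors or through the maximum of a Gaussian process.

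\paragraph{Our contribution.}
We settle both points for reversible chains with $\thit=o(\tcov)$. Let $H(v,x)$ be the expected time to reach $x$ from $v$. For a distribution $\mu$ on the states, let $\check\sigma_{\mu,x}$ be the greatest convex minorant of $t\mapsto-\ln\mu\{v:H(v,x)\le t\}$, and put
\begin{equation}\label{eq:intro}
\Gamma=\inf_\mu\max_x\int_0^\infty\sqrt{-\check\sigma_{\mu,x}'(t)}\,dt .
\end{equation}
We prove the following.
\begin{itemize}
\item Before time $(1-o(1))\Gamma^2$, no tester does appreciably better than guessing.
\item After time $(1+o(1))\Gamma^2$, row-by-row testing succeeds, provided that the iid term is of lower order.
\item The cover time is $(1+o(1))\Gamma^2$.
\end{itemize}
No symmetry, homogeneity or degree bound is assumed. For example, testing identity to simple random walk on the $n\times n$ torus takes $(\frac4\pi+o(1))n^2\ln^2n$ steps, while \eqref{eq:WK} is of order at least $n^4$.

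\section{Related work}

Identity testing from one trajectory was introduced by \citet{DDG}, under a spectral pseudo-distance. That line of work, continued by \citet{CB} and \citet{FW} and extended to estimation by \citet{BKW}, seeks bounds that do not involve exploration. Under the row-wise distance, \citet{WK} proved \eqref{eq:WK} and constructed references that require $\tilde\Omega(d\,\tmix)$ steps. The connection with cover times is due to \citet{CDL}. They related learning and testing to the time needed to visit each state $k$ times, which they showed to be $\Theta(\tcov+k/\pi_\star)$ for reversible chains. These results leave constant or logarithmic gaps and do not give a threshold.

For the cover time, the bounds of \citet{Mat} are tight within a factor $O(\ln d)$, and those of \citet{KKLV} within $O((\ln\ln d)^2)$. \citet{Ald} showed that $\thit=o(\tcov)$ is the condition for the time of covering to concentrate. \citet{DLP} determined $\tcov$ up to universal constants, using the Gaussian free field and the majorizing measure theorem of \citet{Tal}. \citet{Ding}, for trees and bounded-degree graphs, and \citet{Zhai}, in general, showed that the relation with the expected maximum of the free field is asymptotically exact. That maximum can be approximated algorithmically \citep{Meka}. As far as we know, it had been evaluated to first order only for special families, as had the cover time; the planar torus is a well-known case \citep{DPRZ}.

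The convex hull in \eqref{eq:intro} is familiar from the ground state of the generalized random energy model (GREM), a Gaussian field on a tree \citep{Der,BK}. Our formula says that, to first order, every reversible chain is covered as if it were such a tree. The proof uses neither Talagrand's theorem nor Zhai's.

Several of our tools are borrowed. The reduction to iid tests is that of \citet{DDG} and \citet{WK}. The passage from the free field to local times follows \citet{DLP}. Brownian motion on metric graphs was brought to this subject by \citet{Lupu} and \citet{Zhai}. Tilted walks appear in \citet{LS}, and planted paths in trees in \citet{ACHZ}.

\section{Definitions and notation}

The reference $\Mr$ is an irreducible stochastic matrix on $[d]$, $d\ge2$, with stationary distribution $\pi$. It is \emph{reversible} if the \emph{conductances} $c_{ij}\doteq\pi_i\Mr(i,j)$ are symmetric. We write $H(v,x)$ for the expected number of transitions that $\Mr$ needs to reach $x$ from $v$, with $H(x,x)=0$, and $\thit\doteq\max_{v,x}H(v,x)$. The expected number of transitions needed to visit all states, from the worst initial state, is $\tcov$.

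For a distribution $\mu$ of full support, let $\sigma_{\mu,x}(t)\doteq-\ln\mu\{v:H(v,x)\le t\}$. Call $\lambda:[0,\infty)\to[0,\infty)$ \emph{feasible} for $(\mu,x)$ if $\int_t^\infty\lambda^2\le\sigma_{\mu,x}(t)$ for all $t\ge0$. Define
\begin{equation}\label{eq:Gamma}
\gamma(\mu,x)\doteq\max_{\lambda\text{ feasible}}\int_0^\infty\lambda,
\qquad
\Gamma\doteq\inf_\mu\max_{x\in[d]}\gamma(\mu,x).
\end{equation}
By Lemma~\ref{lem:hull}, the maximum over $\lambda$ is attained and \eqref{eq:Gamma} agrees with \eqref{eq:intro}.

Total variation is half the $\ell_1$ distance, and $0<\eps<1/2$ throughout. A stochastic matrix $M$ is \emph{$\eps$-far} if some row is at total variation distance more than $\eps$ from the same row of $\Mr$. A tester is a possibly randomized map $\T$ from trajectories $X_1^m=(X_1,\dots,X_m)$ to $\{0,1\}$. Its two errors are
\[
\max_o\PP_{\Mr,o}(\T=1)\qquad\text{and}\qquad\sup_{M\ \eps\text{-far}}\ \max_o\PP_{M,o}(\T=0),
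\]
where $o$ is the initial state. The \emph{minimax risk} $\mathcal R_m$ is the infimum of their sum over testers. The \emph{sample complexity} $m_\star(\eps,\delta)$ is the least $m$ at which both can be made at most $\delta$.

The iid part of the problem is measured as follows. Consider tests $\T_1,\dots,\T_d$, where $\T_i$ receives $n_i$ iid observations and tests identity to $\Mr(i,\cdot)$. Require that their false rejection probabilities sum to at most $\delta$, and that each accepts any $\eps$-far distribution with probability at most $\delta$. Let $\tiid(\eps,\delta)$ be the least value of $\max_in_i/\pi_i$ over such families. A majority of three gives
\begin{equation}\label{eq:amp}
\tiid(\eps,3\delta^2)\le3\,\tiid(\eps,\delta).
\end{equation}
Standard iid testers give $\tiid=O(\sqrt d\ln(d/\delta)/(\pi_\star\eps^2))$. If the rows of $\Mr$ have supports of bounded size, empirical frequencies give $\tiid=O(\ln(d/\delta)/(\pi_\star\eps^2))$.

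Constants $C_\eta$ and $C_{\eta,\delta}$ depend only on their subscripts, and $C$ is universal. They may change from line to line.

\section{Formal results}

\begin{theorem}[Upper bound]\label{thm:ub}
For every reversible reference and all $\eta,\delta\in(0,1)$,
\[
\sqrt{m_\star(\eps,\delta)}\le(1+\eta)\Gamma+\sqrt{\tiid(\eps,\delta/2)}+C_{\eta,\delta}\sqrt{\thit}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lb}
The following hold for every reversible reference and every $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\le(1-\eta)\Gamma^2-C_\eta\thit$, then $\mathcal R_m\ge1-\eta$.
\item[(ii)] If $0<\delta<1/32$, then
$\sqrt{m_\star(\eps,\delta)}\ge\sqrt{\tiid(\eps,32\delta)}-(1+\eta)\Gamma-C_{\eta,\delta}\sqrt{\thit}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (i) holds for each fixed and known initial state. It also holds under the promise that the unknown chain is ergodic and reversible, with the same off-diagonal support as $\Mr$.
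\end{remark}

\begin{theorem}[Cover time formula]\label{thm:cov}
For every irreducible reversible chain and every $\eta\in(0,1)$,
\[
(1-\eta)\Gamma^2-C_\eta\thit\ \le\ \tcov\ \le\ (1+\eta)\Gamma^2+C_\eta\thit .
\]
In particular, $\tcov=(1+o(1))\Gamma^2$ along every sequence of such chains with $\thit=o(\tcov)$.
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor}
Consider a sequence of reversible references and accuracies with $\thit+\tiid(\eps,1/10)=o(\tcov)$. For every fixed $c>0$,
\[
\mathcal R_m\to1\quad\text{if }m\le(1-c)\tcov,
\qquad
\mathcal R_m\to0\quad\text{if }m\ge(1+c)\tcov.
\]
Thus $m_\star(\eps,\delta)\sim\tcov\sim\Gamma^2$ for every fixed $\delta\in(0,1/2)$.
\end{corollary}

\begin{remark}
In the opposite regime $\tcov=o(\tiid)$, the theorems place $m_\star(\eps,\delta)$ between $(1-o(1))\tiid(\eps,32\delta)$ and $(1+o(1))\tiid(\eps,\delta/2)$. We do not determine the constant when $\tcov$ is of the same order as $\thit+\tiid$.
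\end{remark}

\begin{theorem}[Non-reversible references]\label{thm:nonrev}
Fix $\eps,\delta\in(0,1/2)$. There are two sequences of ergodic references with $d\to\infty$ for which, respectively,
\begin{enumerate}
\item[(i)] $\thit=o(\tcov)$ and $m_\star=O\big(\tcov/\sqrt{\ln\ln d}\big)$;
\item[(ii)] $m_\star=\Omega\big((\tcov+\tiid)\ln d/\ln\ln d\big)$.
\end{enumerate}
\end{theorem}

\section{Overview of techniques}

\subsection{Upper bounds}

\paragraph{Generic chaining and its loss.}
An isomorphism theorem reduces the control of visit counts to a bound on the maximum of the Gaussian free field. Ordinary chaining approximates each state by its nearest neighbors in a sequence of nets. The resulting increments are correlated, and a constant factor is lost.

\paragraph{Chaining along projections.}
We project instead on the span of $e^K$ random states, for slowly increasing $K$. The increments are then orthogonal. For a general Gaussian process this would be useless, since a set in dimension $e^K$ can have doubly exponential covering numbers. For the free field, however, a projection of rank $N$ has only $O(N/\epsilon^2)$ distinguishable points at relative precision $\epsilon$ (Lemma~\ref{lem:pack}). The union bound therefore costs the same as in a tree with $e^K$ nodes at that level. A maximum principle (Lemma~\ref{lem:max}) then compares the residual variances with the radii of hitting-time balls.

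\subsection{Lower bounds}

Conditioning the reference on missing some state does not give a Markov chain. We need a mixture of Markov chains, each avoiding a prescribed state, that imitates the reference.

Duality applied to \eqref{eq:Gamma} gives a random target $x$ with nested balls around it, such that any fixed state lies in the ball of level $K$ with probability at most about $e^{-K}$. We push the walk away from $x$, spending less than $K$ units of log-likelihood outside that ball. Two independent targets then interact at level $K$ too rarely to affect a truncated second moment.

The spending has to be controlled at all levels at once, and the number of levels is unbounded. For this we pass to the metric graph and let the push depend on a single harmonic function. The spending becomes a functional of a one-dimensional diffusion, to which Doob's inequality applies. It is this simultaneous control that fails in Theorem~\ref{thm:nonrev}(i).

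\section{Proofs}

Until Section~\ref{sec:nonrev}, $\Mr$ is reversible and $\tau\doteq\thit\ge1$. We take $\eta<1/10$. It suffices to prove each statement with $C\eta$ or $C\sqrt\eta$ in place of $\eta$. Put
\[
K_l\doteq(1+\eta)^lK_0,\qquad\epsilon_l\doteq K_l^{-2},\qquad l\ge0,
\]
where $K_0$ is large in terms of $\eta$ alone. The series $\sum_lK_l^{-1}$ and $\sum_lK_l^pe^{-cK_l}$, for fixed $p$ and $c>0$, tend to $0$ as $K_0\to\infty$. We use this without further comment.

Let $\mathcal H$ be the space of functions on $[d]$ modulo constants, with inner product
\[
\ip gh\doteq\frac12\sum_{i,j}c_{ij}(g(i)-g(j))(h(i)-h(j)),\qquad\En(g)\doteq\|g\|^2 .
\]
Define $k_x\in\mathcal H$ by $\ip{k_x}g=g(x)-\sum_i\pi_ig(i)$. Both $k_x$ and $-H(\cdot,x)$ solve $(I-\Mr)g=\one_x/\pi_x-1$. Hence
\begin{equation}\label{eq:kx}
H(v,x)=\ip{k_x}{k_x-k_v},\qquad\|k_x\|^2=\sum_v\pi_vH(v,x)\le\tau,\qquad\|k_x-k_y\|^2\le2\tau .
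\end{equation}
The mean return time gives $1/\pi_x\le1+\tau\le2\tau$.

For an initial state $o$, let $G(x,y)\doteq\ip{k_x-k_o}{k_y-k_o}$ be the Green function with zero boundary value at $o$. It satisfies $0\le G(x,y)\le G(x,x)\le2\tau$.

We also use the continuous-time embedding of the chain started at $o$. Wait an independent mean-one exponential time before each transition, loops included, and call the time spent at $i$, divided by $\pi_i$, the \emph{local time} $\ell_i$. Let $N_i^u$ be the number of transitions made out of $i$ before $\ell_o$ reaches $u$, and $N^u\doteq\sum_iN^u_i$. The number of excursions from $o$ is Poisson with mean $u\pi_o$. By Kac's formulas \citep[Chapter 2]{AF}, their lengths have mean $1/\pi_o$ and second moment $(1+2\sum_v\pi_vH(v,o))/\pi_o$. Therefore
\begin{equation}\label{eq:steps}
\EE N^u=u,\qquad\operatorname{Var}N^u\le3u\tau .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ub}}

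\subsubsection{The maximum of the free field}

\begin{proposition}\label{prop:gauss}
Let $\xi$ be a standard Gaussian vector in $\mathcal H$. With probability at least $1-3\eta$,
\[
\max_x\ip\xi{k_x}\le\sqrt2(1+C\eta)\Gamma+C_\eta\sqrt\tau .
\]
\end{proposition}

\begin{proof}
Fix $\mu$ with $\max_x\gamma(\mu,x)\le\Gamma+\sqrt\tau$. Let $x_*$ be the maximizer of $\ip\xi{k_x}$. Let $z_1,z_2,\dots$ be iid with the law of $x_*$ and independent of $\xi$. Let $P_l$ be the orthogonal projection on the span of the first $\lceil e^{K_l}\rceil$ vectors $k_{z_n}$. Set $P_{-1}=0$ and
\[
Q_l\doteq P_l-P_{l-1},\qquad r_l\doteq\|k_{x_*}-P_lk_{x_*}\|^2,\qquad\Delta_l(v,v')\doteq\|P_l(k_v-k_{v'})\| .
\]
Almost surely $x_*$ occurs among the $z_n$, so $r_L=0$ for some $L$. We describe three events, each of probability at least $1-\eta$.

\emph{Residual variances.}
The sequence $x_*,z_1,z_2,\dots$ is exchangeable. By Lemma~\ref{lem:count}, for each fixed $v$,
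\[
\PP\big(H(v,x_*)<r_l-\epsilon_l^2\tau\big)\le8\epsilon_l^{-4}e^{-K_l}.
\]
Integrate over $v\sim\mu$ and apply Markov's inequality. With probability at least $1-\eta$,
\[
\mu\{v:H(v,x_*)<r_l-\epsilon_l^2\tau\}\le e^{-(1-\eta)K_l}\qquad\text{for all }l .
\]
Let $r_l'$ be the largest $t\in[0,r_l]$ with $\mu\{v:H(v,x_*)<t\}\le e^{-(1-\eta)K_l}$. The sequence $r_l'$ is nonincreasing, and on this event
\begin{equation}\label{eq:rprime}
r_l-\epsilon_l^2\tau\le r_l'\le r_l .
\end{equation}

\emph{Coefficients.}
Condition on the $z_n$. Let $B_l\subset[d]$ be a maximal set whose $\Delta_l$-distances all exceed $\epsilon_l\sqrt\tau$, and let $p_l:[d]\to B_l$ be a nearest-point map. Lemma~\ref{lem:pack} gives $|B_l|\le16K_l^4e^{K_l}$.

Each $y_l\in B_l$ determines ancestors $y_j\doteq p_j(y_{j+1})$ for $j<l$. Let $e_j$ be the unit vector along $Q_jk_{y_j}$, or $0$ if that vector vanishes. The vectors $e_0,\dots,e_l$ are orthogonal. By Gaussian concentration, the norm of $(\ip\xi{e_j})_{j\le l}$ exceeds $\sqrt{l+1}+\sqrt{2(1+\eta)K_l}$ with probability at most $e^{-(1+\eta)K_l}$. Since $K_0$ is large, a union bound shows that with probability at least $1-\eta$,
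\begin{equation}\label{eq:chi}
\sum_{j\le l}\ip\xi{e_j}^2\le2(1+\eta)^2K_l\qquad\text{for all $l$ and all }y_l\in B_l .
\end{equation}

\emph{Rounding errors.}
Let
\[
W_l\doteq\max\{\ip\xi{Q_l(k_v-k_{v'})}:\Delta_l(v,v')\le\epsilon_l\sqrt\tau/\eta\}\ge0.
\]
Given the $z_n$, the increments of $v\mapsto\ip\xi{Q_lk_v}$ have standard deviation at most $\Delta_l$. Dudley's entropy bound and Lemma~\ref{lem:pack} give
\[
\EE W_l\le C\sqrt\tau\int_0^{\epsilon_l/\eta}\sqrt{\ln(2+16e^{K_l}/s^2)}\,ds\le C_\eta\sqrt\tau\,K_l^{-3/2}.
\]
So $\sum_lW_l\le C_\eta\sqrt\tau$ with probability at least $1-\eta$.

\emph{Conclusion.}
Suppose that the three events occur. Take $y_L=p_L(x_*)$ and its ancestors. Since $\Delta_l\le\Delta_j$ for $j\ge l$,
\[
\Delta_l(x_*,y_l)\le\sum_{j\ge l}\epsilon_j\sqrt\tau\le\epsilon_l\sqrt\tau/\eta .
\]
For $l\ge1$ we have $\|Q_lk_{x_*}\|^2=r_{l-1}-r_l$. With \eqref{eq:rprime}, this gives
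$\|Q_lk_{y_l}\|\le\sqrt{r'_{l-1}-r'_l}+C_\eta\epsilon_l\sqrt\tau$.
Put $a_l\doteq|\ip\xi{e_l}|/(\sqrt2(1+\eta))$, so that $\sum_{j\le l}a_j^2\le K_l$ by \eqref{eq:chi}. Then
\[
\ip\xi{k_{x_*}}\le\sum_{l=0}^L\Big(|\ip\xi{e_l}|\,\|Q_lk_{y_l}\|+W_l\Big)
\le\sqrt2(1+\eta)\sum_{l=1}^La_l\sqrt{r'_{l-1}-r'_l}+C_\eta\sqrt\tau .
\]
Let $\vartheta^2\doteq(1-\eta)/(1+\eta)$. Define $\lambda=\vartheta a_l/\sqrt{r'_{l-1}-r'_l}$ on each nonempty interval $[r'_l,r'_{l-1})$, and $\lambda=0$ elsewhere. For $t$ in such an interval,
\[
\int_t^\infty\lambda^2\le\vartheta^2K_l=(1-\eta)K_{l-1}\le\sigma_{\mu,x_*}(t).
\]
Thus $\lambda$ is feasible, and $\sum_{l\ge1}a_l\sqrt{r'_{l-1}-r'_l}\le\gamma(\mu,x_*)/\vartheta$.
\end{proof}

\subsubsection{Visit counts}

\begin{proposition}\label{prop:visits}
Let $X_1^m$ be drawn from $\Mr$, from any initial state, and let $N_i\doteq\sum_{t<m}\one\{X_t=i\}$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
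\[
\max_i\Big|\sqrt{N_i/\pi_i}-\sqrt m\Big|\le(1+\eta)\Gamma+C_\eta\sqrt\tau .
\]
\end{proposition}

\begin{proof}
Let $o$ be the initial state and $\varphi_i\doteq\ip\xi{k_i-k_o}$, with $\xi$ independent of the chain. This field has covariance $G$. The generalized second Ray--Knight theorem \citep{EKMRS} states that, at the moment when $\ell_o$ reaches $u$,
\[
\Big(\ell_i+\tfrac12\varphi_i^2\Big)_{i\in[d]}\ \overset{\text{law}}{=}\ \Big(\tfrac12\big(\varphi_i+\sqrt{2u}\big)^2\Big)_{i\in[d]} .
\]
Apply Proposition~\ref{prop:gauss} to $\xi$ and $-\xi$, and recall that $\ip\xi{k_o}$ has variance at most $\tau$. With probability at least $1-C\eta$,
\[
\max_i\Big|\sqrt{\ell_i+\varphi_i^2/2}-\sqrt u\Big|\le(1+C\eta)\Gamma+C_\eta\sqrt\tau .
\]

Let $I$ be the least maximizer of $|\sqrt{N_i^u/\pi_i}-\sqrt u|$ over $i\ne o$. It is determined by the discrete trajectory and the waiting times at $o$. Given these, $\varphi_I$ is centered with variance at most $2\tau$, and $\pi_I\ell_I$ is a sum of $N^u_I$ independent exponentials.

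We use the inequality $\EE(\sqrt Y-\sqrt{\EE Y})^2\le\operatorname{Var}Y/\EE Y$ for $Y\ge0$. It gives
\[
\EE\Big(\sqrt{\ell_I}-\sqrt{N_I^u/\pi_I}\Big)^2\le2\tau,\qquad
\EE\Big(\sqrt{N_o^u/\pi_o}-\sqrt u\Big)^2\le2\tau,\qquad
\EE\big(\sqrt{N^u}-\sqrt u\big)^2\le3\tau .
\]
By the first two bounds and Markov's inequality, with probability at least $1-C\eta$,
\[
\max_i\Big|\sqrt{N^u_i/\pi_i}-\sqrt u\Big|\le(1+C\eta)\Gamma+C_\eta\sqrt\tau .
\]
Use this at $\sqrt{u_\pm}=(\sqrt m\pm C_\eta\sqrt\tau)_+$. By the third bound, $N^{u_-}\le m-1\le N^{u_+}$ with probability at least $1-\eta$. In that case $N_i^{u_-}\le N_i\le N_i^{u_+}$ for all $i$.
\end{proof}

\subsubsection{The testing procedure}

Take tests $\T_i$ with sample sizes $n_i$ that attain $\tiid(\eps,\delta/2)$. Reject if $N_i<n_i$ for some $i$. Otherwise give $\T_i$ the successors of the first $n_i$ visits to $i$, and accept if all the tests accept.

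A trajectory of any chain $M$ can be generated from independent infinite lists, one for each state. The $i$th list is iid with law $M(i,\cdot)$, and its next unused entry is read at each visit to $i$. Whenever $\T_i$ is run, it receives the first $n_i$ entries of list $i$.

\paragraph{Completeness.}
Let $M=\Mr$, and let $\sqrt m$ be at least the bound in the theorem. Apply Proposition~\ref{prop:visits} with $\min(\eta,\delta/2)$. Some count is too small with probability at most $\delta/2$. Some test rejects its list with probability at most $\delta/2$.

\paragraph{Soundness.}
If row $i$ is $\eps$-far, acceptance requires $\T_i$ to accept the first $n_i$ entries of list $i$. This has probability at most $\delta/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}(i)}

\begin{proposition}[Hiding a state]\label{prop:hide}
Let $\eta\in(0,1)$, $o\in[d]$ and $1\le m\le(1-\eta)\Gamma^2-C_\eta\tau$. There is a finitely supported random pair $(M,x)$, where $x\in[d]$ and $M$ is reversible with the same support as $\Mr$, with the following properties. If $X_1^m$ is drawn from $M$ started at $o$, then, averaging over $(M,x)$,
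\begin{enumerate}
\item[(a)] the law of $X_1^m$ is within total variation $\eta$ of its law under $\Mr$ started at $o$;
\item[(b)] $X_1^m$ visits $x$ with probability at most $\eta$.
\end{enumerate}
\end{proposition}

This implies part (i). Change the conductance of the loop at $x$ so that $M(x,x)$ is close to $1$ if $\Mr(x,x)\le1/2$, and positive but close to $0$ otherwise. The new chain is ergodic, reversible and $\eps$-far. Only row $x$ has changed, so by (b) the mixture law moves by at most $\eta$. By (a), the two errors of any tester sum to at least $1-2\eta$.

We now prove the proposition. We may assume that $\Gamma^2/\tau$ exceeds any given function of $\eta$, since otherwise the statement is empty.

\subsubsection{A well-spread random target}

A \emph{plan} is a pair $a=(x,\lambda)$, where $x\in[d]$ and $\lambda\ge0$ is square integrable, vanishes almost everywhere beyond $\tau$, and has $\int\lambda\ge\Gamma$. Its radii are
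\[
t_l\doteq\min\Big\{t\ge0:\int_t^\infty\lambda^2\le K_l\Big\}.
\]
They are nonincreasing and eventually zero. Put
$\Phi_a(v)\doteq\sum_le^{(1-\eta/2)K_l}\one\{H(v,x)<t_l\}$.

Let $\mu$ be any distribution on $[d]$, and let $\mu'$ be its average with the uniform one. By \eqref{eq:Gamma}, there is a plan whose $\lambda$ is feasible for $(\mu',x)$. Feasibility gives $\mu'\{v:H(v,x)<t_l\}\le e^{-K_l}$, so
\[
\sum_v\mu(v)\Phi_a(v)\le2\sum_le^{-\eta K_l/2}<1 .
\]
Hence no hyperplane separates the convex hull of the vectors $\Phi_a$ from the open set $\{z\in\mathbb R^d:\max_vz_v<1\}$, and the two sets meet. We obtain a finitely supported distribution $w$ on plans with
\begin{equation}\label{eq:spread1}
w\{a:H(v,x)<t_l\}\le e^{-(1-\eta/2)K_l}\qquad\text{for all }v,l.
\end{equation}

Next we replace $H(\cdot,x)$ by a function that is harmonic off $\{x,o\}$, namely
\[
D_x(v)\doteq G(x,x)-G(x,v)=H(v,x)+H(x,o)-H(v,o).
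\]
It takes values between $D_x(x)=0$ and $R\doteq D_x(o)\le2\tau$, and
\begin{equation}\label{eq:harm}
\sum_jc_{ij}\big(D_x(j)-D_x(i)\big)=\one\{i=x\}-\one\{i=o\}.
\end{equation}
We claim that, for $0<h\le\tau$,
\begin{equation}\label{eq:spread2}
w\{a:D_x(v)<t_l-h\}\le C(\tau/h)^3e^{-(1-\eta/2)K_l}\qquad\text{for all }v,l.
\end{equation}

To see this, split the plans on the left into at most $C(\tau/h)^2$ classes, on each of which $G(v,x)$ and $H(x,o)$ vary by at most $h/3$. Fix a class $U$ of positive mass, and let $g$ be the least value of $G(v,x)$ on it. Draw $a,a'$ independently from $w(\cdot\mid U)$, with targets $x,x'$. Lemma~\ref{lem:max} gives $\EE\,G(x,x')\ge g$. As $0\le G\le2\tau$, we have $G(x,x')\ge g-h/3$ with probability at least $h/(6\tau)$. On that event,
\[
H(x',x)\le D_x(x')+h/3\le D_x(v)+h<t_l(a).
\]
By \eqref{eq:spread1}, applied with $x'$ fixed, the event therefore has probability at most $e^{-(1-\eta/2)K_l}/w(U)$. This bounds $w(U)$, and summing over the classes proves \eqref{eq:spread2}.

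Define new radii $s_l\doteq\max_{k\ge l}(t_k-\epsilon_k^2\tau)_+$. They are nonincreasing and satisfy $t_l-\epsilon_l^2\tau\le s_l\le t_l$. By \eqref{eq:spread2} and a union bound over $k$,
\[
w\{a:D_x(v)<s_l\}\le\tfrac14e^{-(1-\eta)K_l}.
\]
Taking $v=o$ shows that $s_0\le R$ with probability at least $1/2$. From now on $w$ is conditioned on this event, which at most doubles the bound.

Let $q_l\doteq\int_{t_{l+1}}^{t_l}\lambda^2$, so that $\sum_{k\le l}q_k\le K_{l+1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:V}
V\doteq\sum_l\sqrt{q_l(s_l-s_{l+1})}\ \ge\ \int\lambda-\sqrt{K_0\tau}-\sum_l\epsilon_l\sqrt{K_{l+1}\tau}\ \ge\ V_0\doteq\Gamma-C_\eta\sqrt\tau .
\end{equation}
In particular $s_0>0$, so $x\ne o$. Let $F_0$ be the continuous function with $F_0(0)=0$ that rises linearly by $\sqrt{q_l(s_l-s_{l+1})}/V$ over each interval $[s_{l+1},s_l]$, and equals $1$ on $[s_0,R]$. Then
\begin{equation}\label{eq:F0}
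\int_{s_{l+1}}^R(F_0')^2\le K_{l+1}/V_0^2 .
\end{equation}
We fix
\[
u\doteq(1-7\eta)V_0^2,
\]
and may assume that $u\ge4\tau/\eta^7$. It is enough to treat $m\le(1-\eta)u$.

\subsubsection{Tilted chains on the metric graph}

Join each pair $i\ne j$ with $c_{ij}>0$ by an oriented segment of length $1/c_{ij}$, and write $dz$ for length measure. Let $B$ be Brownian motion on this metric graph, started at $o$, with law $\PP$. It moves as standard Brownian motion inside segments, and its excursions from a vertex choose uniformly among the incident segments.

We use It\^o's formula in the form of \citet{FS}. There are a standard Brownian motion $W$ and continuous nondecreasing processes $\ell_i$, growing only when $B=i$, such that
\[
dg(B)=g'(B)\,dW+\tfrac12g''(B)\,ds+\sum_i\partial g(i)\,d\ell_i
\]
for every continuous $g$ that is $C^1$ and piecewise $C^2$ on each segment. Here $\partial g(i)$ is the sum of the outward derivatives of $g$ at $i$. Let $T$ be the time at which $\ell_o$ reaches $u$.

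A \emph{tilt} is a continuous, piecewise smooth function $f$ on the metric graph with $0<f\le1=f(o)$. Put $b_f\doteq f'/f$. Girsanov's theorem gives a strong Markov law $\PP_f$ under which $W^f\doteq W-\int b_f(B)\,ds$ is a Brownian motion. Thus
\begin{equation}\label{eq:ito}
dg(B)=g'(B)\,dW^f+\frac{(f^2g')'}{2f^2}(B)\,ds+\sum_i\partial g(i)\,d\ell_i .
\end{equation}
We record three consequences.

\emph{Occupation.} For measurable $\psi\ge0$,
\begin{equation}\label{eq:occ}
\EE_f\int_0^T\psi(B)\,ds=2u\int\psi f^2\,dz .
\end{equation}
It suffices to check this for continuous $\psi$. Solve $(f^2g')'=-2\psi f^2$ with $\partial g(i)=0$ for $i\ne o$. Then $\partial g(o)=2\int\psi f^2$, and optional stopping in \eqref{eq:ito} gives the claim. The case $\psi=1$, stopped first at bounded times, shows that $\EE_fT<\infty$.

\emph{Likelihood ratios.} The density of $\PP_f$ with respect to $\PP$ up to time $T$ is
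\[
L_f=\exp\Big(\int_0^Tb_f(B)\,dW-\frac12\int_0^Tb_f(B)^2\,ds\Big).
\]
For two tilts $f$ and $\tilde f$,
\begin{equation}\label{eq:prod}
L_fL_{\tilde f}=L_{f\tilde f}\exp\int_0^T(b_fb_{\tilde f})(B)\,ds .
\end{equation}

\emph{The embedded chain.} Let $c^f_{ij}\doteq(\int_{[i,j]}f^{-2}\,dz)^{-1}$. Started from $i$, the process reaches the neighbor $j$ at rate $c^f_{ij}/f(i)^2$ per unit of $\ell_i$. This follows from the strong Markov property and \eqref{eq:ito}. One takes $g$ to vanish on the other segments at $i$, and to rise from $0$ to $1$ along $[i,j]$ with $f^2g'$ constant.

Add loops at $i$ by an independent Poisson process of rate $c_{ii}$ per unit of $\ell_i$. The successive moves then form a Markov chain $X$ with a transition matrix $M_f$. This matrix is reversible, with conductances $c^f_{ij}$ and $c^f_{ii}\doteq f(i)^2c_{ii}$, and it has the support of $\Mr$. For $f=1$ we recover $\Mr$ and its continuous-time embedding. The loop processes have the same law for all $f$, so they do not affect $L_f$.

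\subsubsection{The alternatives and their log-likelihoods}

For a plan $a$, extend $D=D_x$ linearly along the segments, and put $S_l(a)\doteq\{z:D(z)<s_l\}$. If $z\in S_l(a)$, then an endpoint of its segment is also in $S_l(a)$. Hence
\begin{equation}\label{eq:spread3}
w\{a:z\in S_l(a)\}\le e^{-(1-\eta)K_l}\qquad\text{for all }z,l.
\end{equation}
Define
\[
F\doteq\max\Big\{\varrho,\ \eta F_0,\ \frac{F_0-\eta}{1-\eta}\Big\},\qquad
f_a\doteq F\circ D,\qquad
\Psi(t)\doteq\int_t^RF^{-2}.
\]
Since $F_0$ is Lipschitz and vanishes at $0$, we can choose $\varrho\in(0,1)$ so small that $\Psi(0)\ge u/\eta$. The function $f_a$ is a tilt, and $b_a\doteq b_{f_a}$ vanishes almost everywhere outside $S_0(a)$.

Split the drift as $b_a=b_a^{\le l}+b_a^{>l}$, where $b_a^{>l}\doteq b_a\one_{S_{l+1}(a)}$. The two parts are the drifts of the tilts
\[
f_a^{\le l}\doteq\max\{f_a,F(s_{l+1})\},\qquad f_a^{>l}\doteq f_a/f_a^{\le l}.
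\]
The drifts have disjoint supports, so the corresponding likelihood ratios satisfy $L_a=L_a^{\le l}L_a^{>l}$. Let $A_a$ be the event that, for all $l\ge0$,
\begin{equation}\label{eq:good}
\int_0^Tb_a^{\le l}(B)^2\,ds\le2K_l\qquad\text{and}\qquad\ln L_a^{\le l}\le(1-2\eta)K_l .
\end{equation}

\begin{lemma}\label{lem:good}
Under $\PP_{f_a}$, the event $A_a$ has probability at least $1-3\eta$, and $B$ reaches $x$ before time $T$ with probability at most $\eta$.
\end{lemma}

\begin{proof}
Write $f=f_a$ and $Y\doteq\Psi(D(B))$. The function $g=\Psi\circ D$ has $f^2g'=-D'$, which is constant on each segment. By \eqref{eq:harm} and \eqref{eq:ito},
\[
dY=-(f^{-2}D')(B)\,dW^f+d\ell_o-f(x)^{-2}\,d\ell_x .
\]
Here $Y$ stays in $[0,\Psi(0)]$, the process $\ell_o$ grows only when $Y=0$, and $\ell_x$ grows only when $Y=\Psi(0)$. By the Dambis--Dubins--Schwarz theorem and uniqueness in the Skorokhod problem, $Y$ is a time change of Brownian motion reflected in $[0,\Psi(0)]$, with reflection term $\ell_o$ at $0$. It reaches $\Psi(0)$ before time $T$ with probability $1-e^{-u/\Psi(0)}\le\eta$. This proves the second claim.

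Let $2Z(y)$ be the occupation density of $Y$ up to time $T$, with respect to $d\langle Y\rangle$. By the classical second Ray--Knight theorem \citep[Chapter XI]{RY}, $2Z$ is a squared Bessel process of dimension $0$ started at $2u$. Thus $Z$ is a nonnegative martingale with $Z(0)=u$ and $\operatorname{Var}Z(y)=2uy$. Since $b_a(B)^2\,ds=(FF')^2(D(B))\,d\langle Y\rangle$, the occupation formula gives
\begin{equation}\label{eq:qv}
\frac12\int_0^Tb_a^{\le l}(B)^2\,ds=\int_{s_{l+1}}^RF'(t)^2Z(\Psi(t))\,dt .
\end{equation}

By Doob's inequalities and $u\ge4\tau/\eta^7$, with probability at least $1-2\eta$,
\[
\sup_yZ(y)\le u/\eta\qquad\text{and}\qquad\sup_{y\le2\tau/\eta^4}Z(y)\le(1+\eta)u .
\]
Where $F=(F_0-\eta)/(1-\eta)$, we have $F_0\ge\eta$, hence $F\ge\eta^2$ and $\Psi\le2\tau/\eta^4$. Elsewhere $F'\le\eta F_0'$. In both cases the integrand in \eqref{eq:qv} is at most $(1+\eta)(1-\eta)^{-2}u(F_0')^2$. By \eqref{eq:F0}, simultaneously for all $l$,
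\[
\frac12\int_0^Tb_a^{\le l}(B)^2\,ds\le\frac{(1+\eta)^2}{(1-\eta)^2}(1-7\eta)K_l\le(1-3\eta)K_l .
\]

Finally,
$\ln L_a^{\le l}=\int_0^Tb_a^{\le l}(B)\,dW^f+\frac12\int_0^Tb_a^{\le l}(B)^2\,ds$.
The probability that the stochastic integral exceeds $\eta K_l$ while its quadratic variation is at most $2K_l$ is at most $e^{-\eta^2K_l/4}$. These probabilities sum to at most $\eta$.
\end{proof}

Taking expectations in \eqref{eq:qv}, and using \eqref{eq:occ} and \eqref{eq:F0}, we also get
\begin{equation}\label{eq:energy}
u\int_{S_{l+1}(a)^c}(f_a')^2\,dz=u\int_{s_{l+1}}^R(F')^2\le K_l .
\end{equation}

\subsubsection{The second moment}

For plans $a,a'$, put
\[
J_k(a,a')\doteq\int_0^Tb_{a'}^{\le k}(B)^2\,\one\{B\in S_k(a)\}\,ds .
\]
Call the level $k$ \emph{shared} if $J_k(a,a')$ or $J_k(a',a)$ exceeds $K_k^{-3}$. The sets $S_k$ are eventually empty, so only finitely many levels are shared.

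Suppose that $A_a\cap A_{a'}$ occurs and that no level above $l$ is shared. We allow $l=-1$, with $b_a^{>-1}\doteq b_a$. Classify each point of $S_{l+1}(a)$ by the largest $k$ for which it lies in $S_k(a)\cup S_k(a')$. Then $k>l$, and at that point $b_a=b_a^{\le k}$ and $b_{a'}=b_{a'}^{\le k}$. Cauchy--Schwarz and \eqref{eq:good} give
\begin{equation}\label{eq:overlap}
\int_0^T|b_a^{>l}b_{a'}|(B)\,ds
\le\sum_{k>l}\sqrt{2K_k}\Big(\sqrt{J_k(a,a')}+\sqrt{J_k(a',a)}\Big)
\le\sum_k\frac{2\sqrt2}{K_k}\le\eta .
\end{equation}

If no level is shared, then \eqref{eq:prod} and \eqref{eq:overlap} give $L_aL_{a'}\le e^\eta L_{f_af_{a'}}$. The right side has $\PP$-expectation $e^\eta$.

Otherwise let $l$ be the largest shared level, and suppose that $J_l(a,a')>K_l^{-3}$. The other case is symmetric. With $f\doteq f_a^{>l}f_{a'}$, the bounds \eqref{eq:good} and \eqref{eq:overlap} give
\[
L_aL_{a'}\le e^{(1-2\eta)K_l}L_a^{>l}L_{a'}\le e^{\eta+(1-2\eta)K_l}L_f .
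\]
Since $f\le f_{a'}$, Markov's inequality and \eqref{eq:occ} yield
\[
\EE\big[L_f\one\{J_l(a,a')>K_l^{-3}\}\big]\le K_l^3\,\EE_fJ_l(a,a')
\le2uK_l^3\int_{S_l(a)\setminus S_{l+1}(a')}(f_{a'}')^2\,dz .
\]
By \eqref{eq:spread3} and \eqref{eq:energy}, the average of the right side over $a\sim w$ is at most $2K_l^4e^{-(1-\eta)K_l}$.

Let $\bar L\doteq\sum_aw(a)L_a\one_{A_a}$. Adding the cases, and using Lemma~\ref{lem:good},
\[
\EE\bar L^2\le e^\eta\Big(1+4\sum_lK_l^4e^{-\eta K_l}\Big)\le1+3\eta,
\qquad
\EE\bar L\ge1-3\eta .
\]
So $\EE(\bar L-1)^2\le9\eta$. Up to time $T$, the mixture $\QQ\doteq\sum_aw(a)\PP_{f_a}$ has density at least $\bar L$. Its total variation distance from $\PP$, up to that time, is therefore at most $\EE(1-\bar L)_+\le3\sqrt\eta$.

It remains to return to discrete time. By \eqref{eq:steps} and $m\le(1-\eta)u$, we have $\PP(N^u<m)\le\eta$, and hence $\QQ(N^u<m)\le4\sqrt\eta$. When $N^u\ge m$, the sequence $X_1^m$ is determined by time $T$. Its laws under $\PP$ and $\QQ$ are thus within $4\sqrt\eta$. By Lemma~\ref{lem:good}, it visits the target with average probability at most $5\sqrt\eta$. The pair $(M_{f_a},x)$ with $a\sim w$ proves Proposition~\ref{prop:hide}. \qed

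\subsection{Proof of Theorem~\ref{thm:lb}(ii)}

Let $\T$ have both errors at most $\delta$ at length $m$. Put
\[
n_i\doteq\Big\lfloor\pi_i\big(\sqrt m+(1+\eta)\Gamma+C_{\eta,\delta}\sqrt\tau\big)^2\Big\rfloor .
\]
Given a list of $n_i$ observations for each state $i$, generate a trajectory from a fixed initial state. Let $E$ be the event that some list is too short or that $\T$ rejects.

If the lists are drawn from the rows of $\Mr$, Proposition~\ref{prop:visits} gives $\PP(E)\le2\delta$. Under this law, let $g_i$ be the conditional probability of $E$ given list $i$. It is defined for every value of that list, by averaging over the other lists. Let $\T_i$ reject when $g_i\ge1/2$.

The lists are independent, so $\sum_i\operatorname{Var}g_i\le\operatorname{Var}\one_E\le2\delta$. Since $\EE g_i\le1/4$, Chebyshev's inequality bounds the sum of the false rejection probabilities by $32\delta$.

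If list $i$ is instead drawn from an $\eps$-far distribution, the simulated chain is $\eps$-far, so $\EE g_i\ge1-\delta$. Then $\T_i$ accepts with probability at most $2\delta$. Hence $\tiid(\eps,32\delta)\le\max_in_i/\pi_i$. \qed

\subsection{Proofs of Theorem~\ref{thm:cov} and Corollary~\ref{cor}}

Let $\sqrt m>(1+\eta)\Gamma+C_\eta\sqrt\tau$. By Proposition~\ref{prop:visits}, from any initial state, $X_1^m$ visits every state with probability at least $1-\eta$. Repeating the attempt gives $\tcov\le m/(1-\eta)$.

Let $1\le m\le(1-\eta)\Gamma^2-C_\eta\tau$. By Proposition~\ref{prop:hide}, a trajectory of length $m$ from $\Mr$ misses some state with probability at least $1-2\eta$. So $\tcov\ge(1-2\eta)m$. These two bounds prove the theorem.

The corollary follows from Theorems~\ref{thm:ub}, \ref{thm:lb}(i) and~\ref{thm:cov}, because \eqref{eq:amp} gives $\tiid(\eps,\delta/2)=o(\tcov)$ for every fixed $\delta$. \qed

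\subsection{Proof of Theorem~\ref{thm:nonrev}}\label{sec:nonrev}

\paragraph{Testing before covering.}
Let $L$ be large. Build a rooted tree in which each node at depth $l-1$ has $b_l=L^{3\cdot2^l}$ children, for $1\le l\le L$, and each node at depth $L$ has one child. There are $b_l^2/L^6$ nodes at depth $l\in[L]$, and the total number $d$ of nodes satisfies $\ln\ln d=\Theta(L)$.

Arrange the nodes cyclically in depth-first preorder. By default the chain moves to the next node. A node at depth $l\in[L]$ instead \emph{skips}, with probability $p_l=L/b_l$, to the first node after its subtree. A \emph{round} is an excursion from the root. Rounds of lengths $d$ and $d-1$ are both possible, so the chain is ergodic. A round has length at most $d$ and visits any given node with probability $1-o(1)$. Hence $\thit=O(d)$.

Draw the skipping decisions in advance for all nodes and rounds. With probability at least $1-Le^{-L}$, we can choose $v_1,\dots,v_L$ successively so that $v_1$ is a child of the root, each later $v_l$ is a child of $v_{l-1}$, and $v_l$ is due to skip in round $l$. The child of $v_L$ is then missed in the first $L$ rounds. So $\tcov\ge(1-o(1))Ld$.

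The tester watches $(n+1)d$ transitions, where $n=\lceil C_\delta\sqrt L/\eps\rceil\le L$. It rejects if it sees a transition that is impossible under $\Mr$. Otherwise it has seen $n$ complete rounds, and it rejects if some node skips twice in the first $n$ of them. Under $\Mr$, it rejects with probability at most $\sum_l(b_l^2/L^6)n^2p_l^2\le1/L$.

Suppose that row $x$ is $\eps$-far. Since $p_l<\eps$, the chain makes a non-default move at $x$ with probability more than $\eps$. End a round early if it makes an impossible transition, and mark it with a special symbol. Otherwise mark it with the node, if any, that skips among $x$ and its ancestors.

The marks may be taken iid across rounds. They have at most $L+1$ values, and each round is marked with probability at least $\eps$. Acceptance requires all marks to be distinct. The probability that $q$ iid marks are distinct is largest for the uniform law, where it is at most $e^{-q(q-1)/(2L+2)}$. For large $C_\delta$, the tester thus accepts with probability at most $\delta$. Hence $m_\star=O(d\sqrt L)$, which proves (i).

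\paragraph{Testing long after covering.}
On $\mathbb Z/d\mathbb Z$, let $\Mr(i,i+1)=\beta\doteq1/\ln d$ and $\Mr(i,i)=1-\beta$. Then $\tcov+\tiid=O(d\ln d)$. As the alternative, choose $x$ uniformly and replace row $x$ by a sure move to $x+1$.

Reveal the lengths of the first $n=\lfloor\ln d/(2\ln\ln d)\rfloor$ sojourns at every state. The likelihood ratio of the mixture is
\[
\frac1d\sum_x\beta^{-n}\,\one\{\text{the first $n$ sojourns at $x$ have length }1\}.
\]
Its variance under $\Mr$ is at most $\beta^{-n}/d\le d^{-1/2}$. With probability tending to one, the revealed lengths determine the first $nd/(2\beta)$ steps. The risk at that length therefore tends to $1$, which proves (ii). \qed

\section{Auxiliary lemmas}

The first lemma is an averaged ultrametric inequality. It says that states which are all correlated with one state are, on average, at least as correlated with each other.

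\begin{lemma}[Maximum principle]\label{lem:max}
Let $\theta,\nu$ be distributions on $[d]$, and put $k_x^\theta\doteq k_x-\sum_i\theta_ik_i$. For every state $v$,
\[
\Big\|\sum_x\nu_xk_x^\theta\Big\|^2\ \ge\ \min_{x:\,\nu_x>0}\ip{k^\theta_v}{k^\theta_x}.
\]
\end{lemma}

We use it with $\theta=\pi$, for which $k_x^\theta=k_x$, and with $\theta$ the point mass at $o$, for which $\ip{k_x^\theta}{k_y^\theta}=G(x,y)$.

\begin{proof}
Write $\theta(g)=\sum_i\theta_ig(i)$, so that $\ip{k_x^\theta}g=g(x)-\theta(g)$. The function $h(x)\doteq\ip{k_v^\theta}{k_x^\theta}$ is the representative of $k_v^\theta$ with $\theta(h)=0$. Let $s$ be the minimum in the statement; we may assume $s>0$. Put $g\doteq\min(h,s)$ and $\alpha\doteq s-\theta(g)\ge s$.

Comparing edge by edge gives $\En(g)\le\ip hg=g(v)-\theta(g)\le\alpha$. Also $\ip{\sum_x\nu_xk_x^\theta}g=\alpha$. By Cauchy--Schwarz, $\|\sum_x\nu_xk_x^\theta\|^2\ge\alpha\ge s$.
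\end{proof}

\begin{lemma}[Residual variances and hitting times]\label{lem:count}
Let $x_1,\dots,x_N$ be states, with repetitions allowed. Let $\Pi_i$ be the orthogonal projection on the span of $\{k_{x_j}:j\ne i\}$. For every state $v$ and every $h>0$, at most $8\tau^2/h^2$ indices $i$ satisfy
\[
H(v,x_i)<\|k_{x_i}-\Pi_ik_{x_i}\|^2-h .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:kx}, the condition reads $\ip{k_v}{k_{x_i}}>\|\Pi_ik_{x_i}\|^2+h$. For such indices, the inner product lies in $(h,\tau]$. Split them into at most $2\tau/h$ classes, on each of which it lies in an interval $[s,s+h/2]$.

Consider a class of size $n$, and let $\bar k$ be the average of its vectors $k_{x_i}$. For $i$ in the class, $\|\Pi_ik_{x_i}\|^2\le s-h/2$. Hence
\[
\ip{k_{x_i}}{\bar k}=\ip{\Pi_ik_{x_i}}{\bar k}+\frac1n\|k_{x_i}-\Pi_ik_{x_i}\|^2
\le\frac{s-h/2+\|\bar k\|^2}2+\frac\tau n .
\]
Averaging over the class gives $\|\bar k\|^2\le s-h/2+2\tau/n$. Lemma~\ref{lem:max} gives $\|\bar k\|^2\ge s$. So $n\le4\tau/h$.
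\end{proof}

\begin{lemma}[Packing numbers of projections]\label{lem:pack}
Let $P$ be an orthogonal projection of rank $N$ on $\mathcal H$, and let $\Delta(v,v')\doteq\|P(k_v-k_{v'})\|$. If $B\subset[d]$ has at least two elements, with pairwise $\Delta$-distances greater than $\epsilon\sqrt\tau$, then $|B|\le8N/\epsilon^2$.
\end{lemma}

\begin{proof}
For $y\in B$, let $\chi_y(v)\doteq(\epsilon\sqrt\tau/2-\Delta(v,y))_+$. These functions have disjoint supports. Each takes both values $0$ and $\epsilon\sqrt\tau/2$. Since \eqref{eq:kx} gives $(g(v)-g(v'))^2\le2\tau\En(g)$, we have $\En(\chi_y)\ge\epsilon^2/8$.

For all $i,j$,
\[
\sum_y(\chi_y(i)-\chi_y(j))^2\le\Delta(i,j)^2 .
\]
If at most one term is nonzero, this is the triangle inequality. Otherwise $i$ and $j$ lie in the supports of distinct $\chi_y$ and $\chi_{y'}$, and then $\chi_y(i)+\chi_{y'}(j)\le\Delta(i,j)$.

If $g_1,\dots,g_N$ is an orthonormal basis of the range of $P$, then $\Delta(i,j)^2=\sum_n(g_n(i)-g_n(j))^2$. Summing against the conductances gives $\sum_y\En(\chi_y)\le\sum_n\En(g_n)=N$.
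\end{proof}

\begin{lemma}[Convex minorant]\label{lem:hull}
The maximum defining $\gamma(\mu,x)$ is attained at $\lambda_*=\sqrt{-\check\sigma_{\mu,x}'}$.
\end{lemma}

\begin{proof}
The function $\sigma=\sigma_{\mu,x}$ is a nonincreasing, right-continuous step function, positive exactly on some interval $[0,t_*)$. Its convex minorant $\check\sigma$ is piecewise linear and agrees with $\sigma$ at its corners $0=y_0<\dots<y_n=t_*$. Since $\int_t^\infty\lambda_*^2=\check\sigma(t)$, the function $\lambda_*$ is feasible.

On $[0,t_*)$, convexity lets us write $1/\lambda_*=\sum_{j<n}\beta_j\one_{[y_j,t_*)}$ with $\beta_j\ge0$. Any feasible $\lambda$ vanishes almost everywhere beyond $t_*$ and satisfies
\[
\int_0^{t_*}\lambda^2/\lambda_*\le\sum_j\beta_j\sigma(y_j)=\int\lambda_* .
\]
Cauchy--Schwarz gives $\int\lambda\le\int\lambda_*$.
\end{proof}

\section{Comparison with existing work}

\paragraph{Earlier upper bounds.}
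Taking $\mu$ uniform in \eqref{eq:Gamma} gives $\Gamma^2\le\thit\ln d$, which is the leading term of the bound of \citet{Mat}. For ergodic reversible chains $\thit=O(\tmix/\pi_\star)$, so at fixed confidence Theorem~\ref{thm:ub} recovers \eqref{eq:WK}.

\paragraph{The logarithm in the mixing term.}
Let $\Mr(i,j)=(1-\beta)\one\{i=j\}+\beta\pi_j$. Then $H(v,x)=1/(\beta\pi_x)$ for $v\ne x$, and $\Gamma^2$ is the solution $m$ of $\sum_xe^{-\beta\pi_xm}=1$. For uniform $\pi$, $d\to\infty$ and $1/\beta\gg\sqrt d/\eps^2$, Corollary~\ref{cor} gives
\[
m_\star\sim\frac{d\ln d}\beta=\Theta(d\,\tmix\ln d).
\]
The half-cover argument of \citet{WK} gives up a logarithmic factor relative to learning. This example shows that testing has to pay that factor too.

\paragraph{Testing versus learning.}
Suppose that the rows of a reversible reference have supports of bounded size, and that $\thit+\ln d/(\pi_\star\eps^2)=o(\tcov)$. By Proposition~\ref{prop:visits}, the empirical transition matrix of a trajectory from $\Mr$ is $\eps$-accurate with high probability after $(1+o(1))\tcov$ steps. By Corollary~\ref{cor}, no tester is faster. In this regime, the advantage of testing over learning found by \citet{WK} disappears, even in the leading constant.

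\paragraph{The planar torus.}
For simple random walk on the $n\times n$ torus, $H(v,x)=\frac2\pi n^2(\ln|v-x|+O(1))$ for $v\ne x$. With $\mu$ uniform, $\sigma_{\mu,x}$ is asymptotically linear, falling from $2\ln n$ to $0$ over an interval of length $\frac2\pi n^2\ln n$. Hence $\gamma(\mu,x)^2\sim\frac4\pi n^2\ln^2n$, which is the cover time found by \citet{DPRZ}. Here $\thit+\tiid=O(n^2\ln n/\eps^2)$, so this is also the testing threshold whenever $\eps^2\ln n\to\infty$.

\end{document}
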